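# PRESCRIBING THE CENTERS OF A NETWORK BY POSITIVE EDGE LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies which goals of inverse center location can be reached on an arbitrary connected network, when centers are chosen among the vertices and the edge lengths are positive but otherwise free. First, a graph with at least three vertices has symmetric lengths making every vertex a center if and only if it is 2-connected. Second, if the two directions of an edge may have different lengths, then a function on the vertices is an eccentricity function up to an additive constant if and only if all its local minima lie in one block. Hence the possible sets of centers in this model are exactly the nonempty subsets of blocks. Both constructions take polynomial time. Third, for symmetric lengths it is NP-complete to decide whether a given set can be made the exact set of centers, even on 2-connected graphs.

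**Key words** Block, center location, eccentricity, inverse optimization, NP-completeness, self-centered graph.

## 1 Introduction

An emergency facility is well placed if its travelling time to the farthest community is as small as possible, that is, if it stands at a center of the network. When the facility cannot be moved, one may change the travelling times instead. This is the inverse center location problem; see [1] for a survey of inverse optimization. Cai, Yang, and Zhang [2] proved that finding a cheapest change is strongly NP-hard on general directed networks. Yang and Zhang [3] solved the problem on trees. Further algorithms for trees and cycles appear in [4–6], and the related inverse eccentric vertex problem is treated in [7].

These papers consider one facility, but a police station, a fire station and a hospital share the same roads. Can they all be centers at once? Can we decide in advance which sites are best, which are second best, and by how much? Such questions come before any question of cost, and the shape of the network restricts the answers. Yang and Zhang [3] observed that, under positive symmetric lengths, a leaf of a tree with more than one edge is never a center. Harary and Norman [8] proved that the centers of a graph lie in one block. Our aim is to find out whether there are other obstructions.

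The setting is as follows. Let $G=(V,E)$ be a simple connected graph with $n=|V|\ge 2$. A *two-way weight* $w$ gives each edge $[u,v]$ two positive lengths $w(u,v)$ and $w(v,u)$, one for each direction of travel. It is *symmetric* if the two always agree. Let $d_w(x,y)$ be the distance from $x$ to $y$, and let
$$R_w(x)=\max\{d_w(x,y)\mid y\in V\}$$
be the *radius*, or eccentricity, of $x$. A *center* is a vertex of minimum radius. A *block* is a maximal connected subgraph with no cut vertex of its own, so it is 2-connected or a single edge. Given $S\subseteq V$ or $f:V\to\mathbb R$, we ask for a weight $w$ such that

a) every vertex of $S$ is a center; or

b) $S$ is exactly the set of centers; or

c) $R_w=f+\gamma$ for some constant $\gamma$.

Goal c) prescribes all differences between radii, and thus the whole ranking of the sites. Scaling a weight does not change its centers. So a) and b) are the feasibility questions of the inverse problem when the new lengths have no bounds, only lower bounds, or only upper bounds.

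We prove that every 2-connected graph has a symmetric weight under which *all* vertices are centers. From this we derive a complete answer to a), b) and c) for two-way weights on every connected graph. Call $v$ a *local minimum* of $f$ if no neighbor of $v$ has a strictly smaller value. Then c) is solvable exactly when the local minima of $f$ lie in one block. In particular, the converse of the Harary–Norman theorem holds for two-way weights. For symmetric weights, in contrast, all three problems are NP-complete.

To our knowledge these results are new. Unweighted graphs in which all vertices are centers are called self-centered and are surveyed in [9]. Prescribed eccentricities are studied in [10], where new vertices may be added to the graph; here the graph is fixed. Control of a ranking on a fixed graph has been studied for eigenvector centrality and PageRank [11, 12]. We use two standard tools, the ear construction of $st$-numberings [13] and the modification of lengths by vertex potentials [14].

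Section 2 decomposes a 2-connected graph along a suitable cycle. Section 3 uses the decomposition to make every vertex a center. Section 4 settles the two-way case, and Section 5 proves NP-completeness in the symmetric case. Section 6 lists some remaining questions.

## 2 Decomposition Along a Cycle

A *bipolar digraph* from $a$ to $b$ is an acyclic digraph in which every vertex lies on a directed path from the *source* $a$ to the *sink* $b$. A single vertex is allowed. All our digraphs are orientations of subgraphs of $G$. A division into *levels* is a partition of the vertices into nonempty, consecutively numbered classes such that every arc goes to a strictly higher class. The source is then alone in the lowest level, and the sink is alone in the highest.

An *ear* of such a digraph is a path of $G$ that joins two distinct vertices of the digraph, has at least one inner vertex, and has all its inner vertices outside the digraph. Direct the ear away from the end that comes first in a topological order. Adding it then gives a bipolar digraph with the same source and sink.

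**Assertion 1** *Let $G$ be 2-connected. In $O(n^2|E|)$ time we can partition $V$ into sets $A,B,K_1,\dots,K_\nu$, where $\nu\ge0$, such that:*

i) *$A$ and $B$ are the vertex sets of bipolar digraphs. For some $l\ge1$, the levels of $B$ are $B_1,\dots,B_l$, and those of $A$ are either $A_1,\dots,A_l$ or $A_0,A_1,\dots,A_l$. One edge of $G$ joins the sink of $A$ to the source of $B$, and another joins the sink of $B$ to the source of $A$.*

ii) *For each $i$ there are $a_i\in A$, $b_i\in B$ and a bipolar digraph on $K_i\cup\{a_i,b_i\}$ from $a_i$ to $b_i$. Each of its arcs meets $K_i$, and $K_i$ occupies $h_i\ge1$ of its levels, where $h_1\ge h_2\ge\cdots\ge h_\nu$.*

iii) *If $\nu\ge1$ and $m$ is the larger of the level of $a_1$ in $A$ and the level of $b_1$ in $B$, then $h_1\le 2(l-m)$.*

*Proof* Take a cycle $C=c_1c_2\cdots c_L$. We shall find either the partition or a longer cycle. Put $k=\lceil L/2\rceil$ and $l=\lfloor L/2\rfloor$.

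Start with the directed paths $A=c_1\cdots c_k$ and $B=c_{k+1}\cdots c_L$. While some component of $G-(A\cup B)$ has two neighbors in $A$, or two in $B$, add an ear through this component to $A$, or to $B$, respectively. Since $G$ is 2-connected, each component $K$ that remains has exactly one neighbor $a\in A$ and exactly one neighbor $b\in B$.

For each such $K$, direct a path from $a$ through $K$ to $b$, and add ears with inner vertices in $K$ until $K$ is covered. This is possible because every component of the uncovered part of $K$ has at least two neighbors, all in the current digraph.

Define levels by longest paths. For $x\in A$, let $\lambda(x)$ be the largest number of vertices on a directed path from $c_1$ to $x$. For $y\in B$, let $\lambda(y)$ be $k$ plus the corresponding number for paths from $c_{k+1}$. The level of $x\in K$ is the largest number of arcs on a directed path from $a$ to $x$, and $h(K)$ is the largest level in $K$.

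If $\lambda(c_k)>k$ or $\lambda(c_L)>L$, we replace one half of $C$ by a longer path and obtain a longer cycle. Otherwise $\lambda(c_i)=i$ for all $i$.

Consider a component $K$ with neighbors $a,b$. The numbers of levels above and below $a$ in $A$, and above and below $b$ in $B$, are
$$\alpha^+=k-\lambda(a),\quad \alpha^-=\lambda(a)-1,\quad \beta^+=L-\lambda(b),\quad \beta^-=\lambda(b)-k-1 .$$
Follow arcs of $A$ forward from $a$ until $C$ is first met, at $c_i$ (possibly $c_i=a$). Likewise follow arcs of $B$ backward from $b$ until $C$ is first met, at $c_j$. Then $i\ge\lambda(a)$ and $j\le\lambda(b)$, so the segment $c_i\cdots c_j$ has at most $\alpha^++\beta^-$ inner vertices. It can be replaced by a path through $a$, $K$ and $b$ with at least $h(K)$ inner vertices. Going backward from $a$ and forward from $b$, we can similarly replace a segment that contains $[c_L,c_1]$ and has at most $\alpha^-+\beta^+$ inner vertices. Thus we obtain a longer cycle unless
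$$h(K)\le\alpha^++\beta^-\quad\text{and}\quad h(K)\le\alpha^-+\beta^+ .\tag{1}$$

Let $K_1$ be a component with the largest $h(K)$, and suppose that it satisfies (1). We have $(\alpha^+-\beta^+)+(\alpha^--\beta^-)=k-l\in\{0,1\}$. So $\alpha^+\le\beta^+$ implies $\alpha^-\ge\beta^-$, while $\alpha^+>\beta^+$ implies $\alpha^-\le\beta^-$. In both cases (1) gives
$$\min\{\alpha^+,\beta^+\}+\min\{\alpha^-,\beta^-\}\ge h_1 .$$
Reversing all arcs and the order of the levels in both $A$ and $B$ interchanges the two minima, and the two joining edges required in i) still exist. We may therefore assume that $\min\{\alpha^+,\beta^+\}\ge h_1/2$. Renumber the levels of $A$ and $B$ so that both end with $l$. Then $\min\{\alpha^+,\beta^+\}=l-m$, which proves iii). If no component remains, only the renumbering is needed.

Whenever a longer cycle appears, we start again with it. There are at most $n$ rounds, and each adds at most $n$ paths, at a cost of $O(|E|)$ time per path. ∎

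We call $A\cup B$ the *core*. It includes the two joining edges, each directed from a sink to a source. The digraphs in ii) are the *strands*, and the vertices of the sets $K_i$ are *strand vertices*. The core and the strands together form a spanning digraph $D$.

## 3 Making Every Vertex a Center

Let $G$ be 2-connected and decomposed as above. We give integer lengths to the arcs of $D$ so that no distance exceeds a number $r$ and every vertex is at distance exactly $r$ from another. In this section $d$ denotes distance in $D$ with directions ignored.

The plan is to place $A$ and $B$ on opposite sides of a circle, so that they supply farthest vertices to each other. The strand $K_1$ supplies farthest vertices to all other strands. Its remaining levels are served by the top levels of $B$. Each level of $B$ can serve two levels of $K_1$, which matches the factor 2 in Assertion 1 iii).

Put $m=l$ if $\nu=0$. In all cases $1\le m\le l\le n/2$. Define
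$$U=3n^2,\qquad W=3U,\qquad r=3nW,$$
$$z_0=0,\qquad z_j=2j-1\quad(1\le j\le m),\qquad z_j=z_m+3n(j-m)\quad(m<j\le l).$$
Then $z_m\le n-1$ and $z_l+2n<3nl\le U/2$.

On a directed circle of circumference $2r+1$, place $A_j$ at the point $z_j$ and $B_j$ at the point $r+z_j$. Give each arc of the core the length of the forward circular arc from its tail to its head.

In the strand of $K_i$, give $a_i$ the *height* $0$ and $b_i$ the height $r+n$. The levels of $K_i$ will receive strictly increasing heights between these two values, and the length of an arc is the difference of the heights of its ends. Write $t(x)$ for the height of $x$. For $x\in K_i$ and $y\notin K_i$ we have
$$d(x,y)=\min\{t(x)+d(a_i,y),\ r+n-t(x)+d(b_i,y)\}.\tag{2}$$
A path that crosses a strand from end to end is longer than $r$.

**Assertion 2** *Two vertices of $A$, or two of $B$, with levels $i$ and $j$, are at distance at least $|z_i-z_j|$ and at most $z_i+z_j<U$. For $x\in A_i$ and $y\in B_j$,*
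$$r-U<d(x,y)=\min\{r+z_j-z_i,\ r+1+z_i-z_j\}\le r.\tag{3}$$
*The distance in (3) equals $r$ in exactly two cases. If $i=j$, all shortest paths are directed from $x$ to $y$. If $(i,j)=(0,1)$, all shortest paths are directed from $y$ to $x$.*

*Proof* The bound $z_i+z_j$ is given by a walk through the source. The two terms in (3) are the lengths of directed paths in the core from $x$ to $y$ and from $y$ to $x$. The smaller term is at most $r$. It equals $r$ exactly when $z_j-z_i\in\{0,1\}$, which gives the two cases. In particular, shortest paths between core vertices use no strand.

Define the signed length of a path in the core by counting arcs traversed backward negatively. Modulo $2r+1$, it equals the difference between the positions of the two ends. The length of the path is at least the absolute value of its signed length, with equality only if all arcs are traversed in the same sense. This proves the lower bounds and the statements on directions. ∎

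If $\nu=0$, the construction is complete. Otherwise write $a=a_1$ and $b=b_1$, and put $h_2=0$ if $\nu=1$.

We first fix the strands with $i\ge2$. A vertex $y$ in the $k$-th highest level of $K_i$ is said to have *index* $k$, and it receives the height
$$t(y)=r-kW-d(a,a_i).$$
Its distance to $b_i$ inside the strand is $n+kW+d(a,a_i)<nW$. By (2) and Assertion 2,
$$d(a,y)=r-kW,\qquad kW<d(b,y)<kW+n+2U.\tag{4}$$
Indeed, the routes from $a$ through $b_i$ and from $b$ through $a_i$ are longer than $r$. In particular, every shortest path from $a$ to $y$ enters $K_i$ from $a_i$.

Let $Y_j=B_j$ for $m<j\le l$. For $1\le k\le h_2$, let $Y_{l+k}$ be the set of all vertices of index $k$. These sets are nonempty, and $d(a,\cdot)$ is constant on each of them by (3) and (4). For $m<j\le l+h_2$, define
$$p_j=r-d(a,y)\quad(y\in Y_j),\qquad q_j=n+\max\{d(b,y)\mid y\in Y_j\}.$$
For $x\in K_1$ and $y\in Y_j$, formula (2) becomes
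$$d(x,y)=r+\min\{t(x)-p_j,\ n+d(b,y)-t(x)\}.\tag{5}$$

**Assertion 3** *We have $p_j<n+d(b,y)\le q_j$ for $y\in Y_j$, and $q_j<p_{j+1}$ whenever both are defined. Moreover, $n+d(b,y)<p_{m+1}$ for $y\in B_1\cup\cdots\cup B_m$.*

*Proof* The levels of $a$ and $b$ are at most $m$, and $z_m\le n-1$. For $m<j\le l$ and $y\in Y_j$, Assertion 2 therefore gives
$$z_j-n\le p_j<z_j<n+d(b,y)<z_j+2n .$$
For $j<l$ the last number equals $z_{j+1}-n$, and for $j=l$ it is less than $W$. For $j=l+k$ and $y\in Y_j$, (4) gives
$$p_j=kW<n+d(b,y)<kW+2n+2U<(k+1)W .$$
This proves the first sentence. Finally, $m<l$ by Assertion 1 iii), and $p_{m+1}\ge z_{m+1}-z_m-1=3n-1$. For $y\in B_1\cup\cdots\cup B_m$ we have $n+d(b,y)\le n+2z_m\le3n-2$. ∎

Now select the numbers $p_{l+1},\dots,p_{l+h_2}$, together with any $h_1-h_2$ of the $2(l-m)$ distinct numbers $p_j,q_j$ with $m<j\le l$. Assertion 1 iii) guarantees that there are enough. Assign the selected numbers, in increasing order, as heights to the $h_1$ levels of $K_1$. They lie strictly between $0$ and $nW$.

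Call two vertices *opposite* if their distance is $r$. A shortest path between opposite vertices is called *critical*.

**Assertion 4** *No distance exceeds $r$, and every vertex has an opposite vertex. Moreover, every strand vertex $x$ has the following properties.*

i) *A critical path with $x$ as an inner vertex uses one arc of $D$ entering $x$ and one arc leaving $x$.*

ii) *Either all critical paths with $x$ as an end use an arc of $D$ entering $x$, or all of them use an arc leaving $x$.*

*Proof* For $\nu=0$ this follows from Assertion 2, so let $\nu\ge1$. Every vertex of $A\cup K_1$ is within $nW$ of $A$, and every other vertex is within $nW$ of $B$. Two vertices on the same side of this partition are thus at distance less than $2nW+U<r$. Let $x\in A\cup K_1$ and $y\notin A\cup K_1$. There are three cases.

Case 1. $x\in A$. If $y\in B$, Assertion 2 applies. If $y\in K_i$ with $i\ge2$, then $d(x,y)<U+r-W<r$.

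Case 2. $x\in K_1$ and $y\in B_1\cup\cdots\cup B_m$. Since $t(x)\ge p_{m+1}$, formula (2) and Assertion 3 give $d(x,y)<r$.

Case 3. $x\in K_1$ with $t(x)\in\{p_j,q_j\}$, and $y\in Y_i$. We use (5) and Assertion 3. If $i\ne j$, one term of the minimum is negative, so $d(x,y)<r$. If $i=j$ and $t(x)=p_j$, the first term is zero and the second is positive. Then $d(x,y)=r$, and all shortest paths leave $K_1$ through $a$. If $i=j$ and $t(x)=q_j$, the first term is positive, and the second is at most zero, with equality for some $y\in Y_j$. All shortest paths then leave $K_1$ through $b$.

Hence no distance exceeds $r$. Core vertices have opposite vertices by Assertion 2, and vertices of $K_1$ by Case 3. A vertex of index $k$ in another strand is opposite exactly to the vertices of $K_1$ of height $p_{l+k}$, and this height was selected.

A critical path crosses no strand, so it meets a set $K_i$ only in a segment at one of its own ends. Being shortest, it has monotone heights on this segment. This proves i). Property ii) follows from Case 3 for $K_1$. For the other strands it follows from Case 3 and the observation after (4). ∎

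Give every edge of $G$ outside $D$ the length $r+1$. This changes no distance and creates no new critical path. We obtain a symmetric integer weight $w$ with $R_w\equiv r$. After the decomposition, only a constant number of shortest path computations are needed.

Conversely, suppose that a graph has a cut vertex $c$, and take any weight. Let $y$ be farthest from $c$, and let $x$ lie in a component of $G-c$ that does not contain $y$. Then $x$ has a larger radius than $c$. We have proved the following theorem.

**Theorem 1** *A connected graph with $n\ge3$ vertices has a symmetric weight under which every vertex is a center if and only if it is 2-connected. In that case such a weight, with integer values at most $28n^3$, can be found in $O(n^2|E|)$ time.*

## 4 Two-Way Weight Case

We begin with the necessary condition, which extends the argument of Harary and Norman [8].

**Assertion 5** *For every two-way weight $w$ on a connected graph, the local minima of $R_w$ lie in one block.*

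*Proof* Otherwise, some cut vertex $c$ separates two local minima. Let $y$ be farthest from $c$. One of the two local minima, say $x$, lies in a component of $G-c$ that does not contain $y$. Hence $R_w(x)\ge d_w(x,c)+R_w(c)$. Let $x'$ follow $x$ on a shortest path from $x$ to $c$. Then
$$R_w(x')\le d_w(x',c)+R_w(c)<R_w(x),$$
a contradiction. ∎

For the converse we perturb the weight of Section 3. In the next assertion, $\eta(y)$ will stand for the depth of the part of the network hanging from a block at $y$.

**Assertion 6** *Let $G$ be 2-connected or a single edge. Let $f:V\to[1,\Phi]$ and $\eta:V\to[0,1]$. There are a two-way weight $w'$ and a constant $\gamma\ge1$ such that*
$$\max\{d_{w'}(x,y)+\eta(y)\mid y\in V\}=f(x)+\gamma\qquad\text{for all }x\in V.\tag{6}$$

*Proof* For a single edge, put $\gamma=1$ and $w'(x,y)=1+f(x)-\eta(y)$ for both orders of its ends.

Otherwise take $D$, $w$ and $r$ from Section 3, and put $N=40n^2\Phi$. We shall choose two potentials $\varphi,\psi:V\to[-9n\Phi,9n\Phi]$. For each arc of $D$ from $u$ to $v$, let
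$$w'(u,v)=Nw(u,v)+\varphi(v)-\varphi(u),\qquad w'(v,u)=Nw(u,v)+\psi(u)-\psi(v).$$
On the other edges let $w'=Nw$. All these lengths are positive.

For a path $Q$ traversed in a given sense, write $w'(Q)=Nw(Q)+\varepsilon(Q)$. The error $\varepsilon(Q)$ is a sum of contributions of vertices. Arriving at $v$ along an arc contributes $\varphi(v)$, and arriving against an arc contributes $\psi(v)$. Departing from $v$ contributes $-\varphi(v)$ or $-\psi(v)$ in the same way. Hence $|\varepsilon(Q)|\le18n^2\Phi$.

The weight $w$ is integral. So for opposite $x,y$, every $w'$-shortest path from $x$ to $y$ is critical. For all other pairs,
$$d_{w'}(x,y)+\eta(y)\le N(r-1)+18n^2\Phi+1<Nr .$$
Define
$$g(x)=\max_{y\text{ opposite to }x}\Big(\eta(y)+\min\{\varepsilon(Q)\mid Q\text{ is a critical path from }x\text{ to }y\}\Big).$$
It suffices to arrange that $g=f$, for then (6) holds with $\gamma=Nr$.

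First we treat the core. Write $\eta(X)$ for the maximum of $\eta$ on a set $X$. For $1\le j\le l$, put
$$\varphi(x)=\eta(B_j)-f(x),\quad \psi(x)=0\qquad(x\in A_j),$$
$$\varphi(y)=0,\quad \psi(y)=\eta(A_j)-f(y)\qquad(y\in B_j).$$
If $A_0$ exists, write $A_0=\{x_0\}$ and $B_1=\{y_1\}$, and put
$$\varphi(x_0)=0,\qquad \psi(x_0)=\psi(y_1)+\eta(y_1)-f(x_0).$$
By Assertion 2, a critical path between core vertices runs entirely along arcs or entirely against them. Only its ends contribute, and we obtain the following errors.

| Critical path $Q$ | $\varepsilon(Q)$ |
|---|---|
| from $x\in A_j$ to $y\in B_j$ | $f(x)-\eta(B_j)$ |
| from $y\in B_j$ to $x\in A_j$ | $f(y)-\eta(A_j)$ |
| from $x_0$ to $y_1$ | $f(x_0)-\eta(y_1)$ |
| from $y_1$ to $x_0$ | $0$ |

Note that $\eta(x_0)\le1\le f(y_1)$. Thus, for every core vertex $x$, the maximum defining $g(x)$ equals $f(x)$ when it is restricted to the core. The core potentials have absolute value at most $2\Phi$. So the total contribution of core vertices to any path lies in $[-4n\Phi,4n\Phi]$.

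Second, let $x$ be a strand vertex. By Assertion 4 i), it contributes nothing to a critical path passing through it. By Assertion 4 ii), it contributes one common *arrival term* to all critical paths ending at $x$, and one common *departure term* to all those starting at $x$. These terms are either $\varphi(x)$ and $-\psi(x)$, or $\psi(x)$ and $-\varphi(x)$. They can therefore be chosen independently.

Set every arrival term to $-4n\Phi$. A critical path from a core vertex $x$ to a strand vertex $y$ then has $\varepsilon(Q)+\eta(y)\le1\le f(x)$. Hence $g=f$ on the core.

For a strand vertex $x$, the value $g(x)$ is its own departure term plus a number in $[-8n\Phi,4n\Phi+1]$ that depends on no departure term. Choose the departure term so that $g(x)=f(x)$. Its absolute value is at most $9n\Phi$, as required. ∎

**Theorem 2** *Let $G$ be a connected graph and $f:V\to\mathbb R$. There are a two-way weight $w$ and a constant $\gamma$ with $R_w=f+\gamma$ if and only if all local minima of $f$ lie in one block. For rational $f$, the condition can be tested with $O(|E|)$ operations, and such a weight can be constructed in polynomial time.*

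*Proof* Necessity is Assertion 5. Suppose that the local minima lie in a block $H$. After adding a constant to $f$, we may assume that $f$ takes values in $[1,\Phi]$.

Each component of $G-V(H)$ has exactly one neighbor in $H$. For $c\in V(H)$, let $V_c$ consist of $c$ and the components attached at $c$. Every $v\notin V(H)$ has a neighbor $\pi(v)$ with $f(\pi(v))<f(v)$. Starting at $v\in V_c$ and iterating $\pi$, we reach $c$. Put
$$w(v,\pi(v))=f(v)-f(\pi(v)),\qquad w(\pi(v),v)=1/n,$$
and give the other edges outside $H$ the length $\Phi$ in both directions.

Outside $H$ we always have $w(u,v)\ge f(u)-f(v)$, with equality when $v=\pi(u)$. Hence $d_w(v,c)=f(v)-f(c)$ for $v\in V_c$. Also
$$\eta(c):=\max\{d_w(c,v)\mid v\in V_c\}\le1 .$$
On $H$, use the weight given by Assertion 6 for this $\eta$. Then (6) says that $R_w(c)=f(c)+\gamma$ for all $c\in V(H)$.

This value exceeds $\eta(c)$, so a farthest vertex from $c$ lies outside $V_c$. Every path from $V_c$ to that vertex passes through $c$. For $v\in V_c$ it follows that
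$$R_w(v)=d_w(v,c)+R_w(c)=f(v)+\gamma .$$

Blocks and local minima are found with $O(|E|)$ operations. The construction needs only Theorem 1 and shortest path computations. In particular, the departure terms are found by first setting them to zero and evaluating the left side of (6). ∎

**Corollary 1** *A set $S\subseteq V$ is exactly the set of centers under some two-way weight if and only if it is nonempty and lies in one block. Every ranking of $V$, with ties allowed, is the ranking by radius under some two-way weight if and only if $G$ has no cut vertex.*

*Proof* Centers are local minima of the radius. Conversely, let $f(v)$ be the least number of edges on a path from $v$ to $S$. Its local minima are exactly the vertices of $S$, so Theorem 2 proves the first statement. If $G$ has no cut vertex, Theorem 2 applies to every $f$. If it has one, the ranking in which all vertices tie is impossible. ∎

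**Remark 1** In Assertion 6 we may increase $N$ without changing the potentials. So on a 2-connected graph, every ranking is attained with all ratios $w(u,v)/w(v,u)$ as close to $1$ as we wish.

## 5 Symmetric Weight Case

Exact symmetry changes the answer. We use the NP-complete problem SET SPLITTING [15]: given a finite set $X$ and a family $\mathcal F$ of subsets of $X$, each with at least two elements, decide whether $X$ can be colored with two colors so that every member of $\mathcal F$ contains both colors.

From an instance we build a gadget with two adjacent *terminals* $s,s'$ and two kinds of *inner vertices*. Each element of $X$ is a vertex adjacent to $s$ and $s'$. Each member of $\mathcal F$ is a vertex adjacent to its elements.

Take twelve copies of the gadget, with terminals $s_i,s'_i$, and add the edges $[s'_i,s_{i+1}]$ for $1\le i\le11$. Let $T$ be the vertex set of this chain. Close the chain by a path
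$$s'_{12},\ v,\ o_0,\ o_1,\ \dots,\ o_{12},\ u,\ s_1$$
with fifteen new vertices. The resulting graph $G_0$ is 2-connected. Let $G_1$ be obtained from $G_0$ by attaching a leaf $\hat u$ to $u$.

**Assertion 7** *Suppose that the required coloring exists. Then $G_0$ has a symmetric weight under which $u$ and $v$ have radius $200$ and all other vertices have radius $199$. Also, $G_1$ has a symmetric weight under which all vertices except $\hat u$ and $v$ are centers.*

*Proof* On a circle of circumference $400$, place $s_i$ at $4i-3$, $s'_i$ at $4i-1$, $v$ at $100$, $o_j$ at $200+4j$, and $u$ at $300$. These vertices form a cycle of $G_0$, and we give its edges their lengths on the circle.

In copy $i$, the edges from an element to $s_i$ and $s'_i$ get lengths $(1,2)$ for the first color and $(2,1)$ for the second. Edges at members of $\mathcal F$ get length $1$. No shortcut of the cycle arises. The distances from an inner vertex to $(s_i,s'_i)$ are $(1,2)$, $(2,1)$ or $(2,2)$. Furthermore,
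$$d_w(s_i,o_j)=200-|4i-3-4j|,\qquad d_w(s'_i,o_j)=200-|4i-1-4j| .$$
These numbers are at most $199$, and $d_w(s_i,o_{i-1})=d_w(s'_i,o_i)=199$.

An inner vertex of copy $i$ reaches $o_j$ within $199$, through $s_i$ if $j\ge i$ and through $s'_i$ if $j<i$. If its distance to $s_i$ is $2$, its distance to $o_i$ is $199$. Otherwise its distance to $o_{i-1}$ is $199$. Finally $d_w(u,v)=200$, and all remaining distances are at most $150$. This proves the first statement.

For $G_1$, move $v$ to $99$ and give $[u,\hat u]$ the length $1$. Then $d_w(u,v)=199$, and $\hat u,v$ form the only pair at a distance above $199$. ∎

**Assertion 8** *The required coloring exists if there is a symmetric weight such that either*

i) *the centers of $G_0$ are exactly the vertices other than $u$ and $v$; or*

ii) *all vertices of $G_1$ other than $\hat u$ and $v$ are centers.*

*Proof* Let $d$ be the distance and $\rho$ the minimum radius under the given weight.

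In case i), put $\theta=0$. A vertex farthest from $u$ is at distance more than $\rho$, so it is not a center. It must be $v$, and $d(u,v)>\rho$.

In case ii), let $\theta>0$ be the length of $[u,\hat u]$. Let $y$ be farthest from $u$. Then $y\ne\hat u$, since otherwise $d(s_1,\hat u)>\rho$. So $d(y,\hat u)=\rho+\theta$, which forces $y=v$ and $d(u,v)=\rho$.

For $x\in T$, put $\alpha(x)=d(u,x)$ and $\beta(x)=d(v,x)$. In both cases every $x\in T$ has radius $\rho$, and
$$\alpha(x)\le\rho-\theta<d(u,v),\qquad \beta(x)\le\rho\le d(u,v).\tag{7}$$
Thus shortest paths from $u$ to $T$ avoid $v$, and those from $v$ to $T$ avoid $u$. They run along the chain from its two ends.

Suppose that $x,y\in T$ are not both inner vertices of one copy. After interchanging them if necessary, some terminal $c$ lies both on a shortest path from $v$ to $x$ and on one from $u$ to $y$. By (7),
$$d(x,y)\le\beta(x)-\beta(c)+\alpha(y)-\alpha(c)\le2\rho-\theta-d(u,v)<\rho.\tag{8}$$

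Call $x\in T$ *anchored* if $d(x,y)=\rho$ for some $y\notin T$. By (8), all terminals are anchored. For $x\in T$ and $y\notin T$ we have
$$d(x,y)=\min\{\alpha(x)+d(u,y),\ \beta(x)+d(v,y)\}.$$
Regard $x$ as the point $(\alpha(x),\beta(x))$ of the plane. The last formula has two consequences.

(A) If $x$ is anchored, no vertex of $T$ is strictly larger than $x$ in both coordinates. Such a vertex would have radius more than $\rho$.

(B) All anchored vertices lie on the lines $\alpha=\rho-d(u,y)$ and $\beta=\rho-d(v,y)$, where $y\notin T$. At most $16$ vertices are outside $T$, so there are at most $32$ such lines.

An inner vertex $x$ of copy $i$ has $\alpha(x)>\alpha(s_i)$ and $\beta(x)>\beta(s'_i)$. Applying (A) to the two terminals, we see that $x$ lies in the box
$$(\alpha(s_i),\alpha(s'_i)]\times(\beta(s'_i),\beta(s_i)] .$$
Along the terminals, $\alpha$ increases and $\beta$ decreases. So each line in (B) meets at most one of the twelve boxes.

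Let $\delta_i=\alpha(s'_i)-\alpha(s_i)$. An inner vertex $x$ of copy $i$ has $d(x,s_i)=\alpha(x)-\alpha(s_i)\le\delta_i$. Since $\sum_i\delta_i<\rho$, at least eleven copies have $2\delta_i<\rho$. Together with (8), this shows that all inner vertices of these copies are anchored. As $3\cdot11>32$, the inner vertices of one of them are covered by at most two lines. Color each element of $X$ by one of these lines that contains it.

Consider a member $y$ of $\mathcal F$ in this copy. Let $x_1$ and $x_2$ be its neighbors on shortest paths to $u$ and to $v$. Both are elements of $y$, and $\alpha(x_1)<\alpha(y)$ and $\beta(x_2)<\beta(y)$. Applying (A) to $x_1$ and $x_2$ gives
$$\alpha(x_1)<\alpha(y)\le\alpha(x_2),\qquad \beta(x_2)<\beta(y)\le\beta(x_1).$$
No horizontal or vertical line contains both $x_1$ and $x_2$, so they have different colors. ∎

Problems a), b) and c), with $f$ rational, belong to NP. Indeed, one can guess a shortest path for every pair of vertices and a farthest vertex for every vertex. The requirements then form a system of weak and strict linear inequalities of polynomial size, which can be tested by linear programming. For c), take $f=1$ on $\{u,v\}$ and $f=0$ elsewhere in $G_0$. Assertions 7 and 8 now give the following theorem.

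**Theorem 3** *For symmetric weights, the following problems are NP-complete.*

i) *Decide whether all vertices of a given set can be made centers, even if the graph is a 2-connected graph with one leaf attached.*

ii) *Decide whether a given set can be made the exact set of centers, even if the graph is 2-connected and the set omits only two vertices.*

iii) *Decide whether a given $f:V\to\{0,1\}$ can be made the radius function up to an additive constant, even if the graph is 2-connected.*

**Remark 2** By Theorem 1, the answer in i) is always yes when the leaf is absent. Part i) also shows that, unless P = NP, the minimum cost problem with several facilities and symmetric lengths has no polynomial time approximation algorithm with any ratio, even without bound constraints.

## 6 Concluding Remarks

Our results concern feasibility. The weights constructed here need not be close to the given ones, they may violate two-sided bounds, and the constant $\gamma$ in Theorem 2 is chosen by the construction. It would be useful to approximate the cheapest modification in the cases that are now known to be feasible.

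Two structural questions also remain. First, we have assumed that every edge can be used in both directions, and we do not know the analogue of Theorem 2 for networks with one-way edges. Second, under a symmetric weight the largest radius is attained at least twice, so the set of centers cannot omit exactly one vertex. The graphs in Theorem 3 have a separating pair of vertices. We do not know whether, in a 3-connected graph, every nonempty set $S$ with $|V\setminus S|\ne1$ is the set of centers of a symmetric weight.

## References

[1] C. Heuberger, Inverse combinatorial optimization: A survey on problems, methods, and results, *Journal of Combinatorial Optimization*, 2004, **8**: 329–361.

[2] M. Cai, X. Yang, and J. Zhang, The complexity analysis of the inverse center location problem, *Journal of Global Optimization*, 1999, **15**: 213–218.

[3] X. Yang and J. Zhang, Inverse center location problem on a tree, *Journal of Systems Science and Complexity*, 2008, **21**: 651–664.

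[4] B. Alizadeh, R. E. Burkard, and U. Pferschy, Inverse 1-center location problems with edge length augmentation on trees, *Computing*, 2009, **86**: 331–343.

[5] B. Alizadeh and R. E. Burkard, Combinatorial algorithms for inverse absolute and vertex 1-center location problems on trees, *Networks*, 2011, **58**: 190–200.

[6] K. T. Nguyen, The inverse 1-center problem on cycles with variable edge lengths, *Central European Journal of Operations Research*, 2019, **27**: 263–274.

[7] K. T. Nguyen and A. Chassein, Inverse eccentric vertex problem on networks, *Central European Journal of Operations Research*, 2015, **23**: 687–698.

[8] F. Harary and R. Z. Norman, The dissimilarity characteristic of Husimi trees, *Annals of Mathematics*, 1953, **58**: 134–141.

[9] F. Buckley, Self-centered graphs, *Annals of the New York Academy of Sciences*, 1989, **576**: 71–78.

[10] P. Dankelmann et al., On subgraphs with prescribed eccentricities, *Discussiones Mathematicae Graph Theory*, 2023, **43**: 685–702.

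[11] V. Nicosia, R. Criado, M. Romance, G. Russo, and V. Latora, Controlling centrality in complex networks, *Scientific Reports*, 2012, **2**: 218.

[12] G. Contreras-Aso, R. Criado, and M. Romance, Can the PageRank centrality be manipulated to obtain any desired ranking?, arXiv:2211.12929, 2022.

[13] A. Lempel, S. Even, and I. Cederbaum, An algorithm for planarity testing of graphs, in *Theory of Graphs*, Gordon and Breach, New York, 1967, 215–232.

[14] D. B. Johnson, Efficient algorithms for shortest paths in sparse networks, *Journal of the ACM*, 1977, **24**: 1–13.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, Freeman, San Francisco, 1979, Problem SP4.
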